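\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\begin{document}

\title{Typical Nonreciprocal Swarms Are Determined\\ by the Motion of Their Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: In this paper we ask how much the center of a swarm reveals about its members. The model is the anisotropic swarm in $\R^n$ with linear attraction, Gaussian repulsion, at least three agents and an irreducible coupling matrix. A symmetric matrix keeps the center at rest. We show that for \emph{every} nonsymmetric matrix and almost every initial state, the motion of the center during an arbitrarily short time determines the number of agents, the coupling matrix, the interaction law and all individual trajectories. Uniqueness holds, up to relabeling and one normalization, among all such swarms with no more agents, and among swarms of all sizes once a null set of initial states is removed from each. When there are more than $n$ agents, we also show that a nonconstant elementary conserved quantity exists if and only if the weights satisfy detailed balance. The uniqueness theorem extends to repulsion given by an unknown finite sum of Gaussians with rationally independent rates.

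\section{Introduction}

A flock, a school of fish or a team of robots is often seen from far away, and then only the motion of the whole group is recorded. When the members do not influence one another equally, their interactions do not cancel and the group can propel itself. This effect is studied both in formation control \cite{Mou} and in the physics of nonreciprocal matter \cite{FV}. One would like to know how the motion of the group depends on who follows whom, and whether it can be described without describing each member.

Gazi and Passino \cite{GP} introduced a swarm with linear attraction, Gaussian repulsion and equal weights. Its center is stationary and its motions approach the set of equilibria. Chu, Wang, Chen and Mu \cite{Chu} extended the convergence result to weights in detailed balance, and found oscillations numerically for other weights. The Peking University swarm group \cite{PKU} proved cohesion for balanced nonsymmetric weights. They observed that the center then moves, driven by the repulsion alone, and asked around which point the members move. They also proposed to study the collective motion in place of the individual ones, with the aim of understanding the effect of the interaction pattern.

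We show that this passage to the collective motion typically loses no information. For three or more agents with irreducible coupling, a single pair with $w_{ij}\ne w_{ji}$ is enough: for almost every initial state, the swarm is the unique smallest one whose center moves in the observed way. No genericity is required of the weights, the graph or the constants of the interaction law. The main step is a theorem on conserved quantities. It implies that, without detailed balance and with more than $n$ agents, no elementary function of the positions can replace the stationary center of \cite{GP}.

The closest work on agent systems recovers the interaction law \cite{Lu}, or the law and the network together \cite{Lang}, from many trajectories of all the agents under coercivity conditions. Identifiability of nonlinear networks from a few nodes has been proved for a known graph whose nodes can all be excited \cite{VH,AVHM}. The size of a hidden network can be estimated from repeated experiments \cite{Haehne}. Embedding theorems \cite{Takens} recover the state of a known generic system, and realization theory \cite{Sussmann} determines a system only up to a change of coordinates. Closest in spirit are the theorems of Albertini and Sontag \cite{AS} and Fefferman \cite{Fefferman}, which determine a neural network, under nondegeneracy conditions on its weights, from its whole input--output map. Here there is no input, there is one trajectory, and no agent is observed.

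Our proofs use the algebraic view of observability \cite{DF}, the differential forms of Ax \cite{Ax} and Rosenlicht \cite{Ros}, and expansion in homogeneous terms as in the theorem of Bruns \cite{Bruns}. What makes them work for swarms is that, at large scale, the Gaussian factors obey a Lotka--Volterra system.

Section 2 describes the model. Section 3 states and proves the main results. Section 4 treats more general repulsion and finitely many observations. Section 5 gives examples showing that the hypotheses are needed, and Section 6 concludes.

\section{Anisotropic Swarms}

The positions $x^1,\dots,x^N\in\R^n$ of $N\ge2$ agents obey
\begin{gather}
\dot x^i=\sum_{j=1}^N w_{ij}f(x^i-x^j),\tag{1}\\
f(y)=-y\bigl(a-b\exp(-\|y\|^2/c)\bigr),\qquad a,b,c>0.\tag{2}
\end{gather}
Replacing $(W,a,b)$ by $(aW,1,b/a)$ does not change the equations, so we always take $a=1$. The usual condition $b>a$ will not be needed. Solutions are analytic and exist for all time.

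Throughout, $W=[w_{ij}]$ is nonnegative and irreducible, with zero diagonal. This includes the matrices of \cite{PKU}, because a balanced matrix ($\sum_jw_{ij}=\sum_jw_{ji}$) is irreducible as soon as $W+W^T$ is. \emph{Detailed balance} means that $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive numbers $\pi_i$. For a balanced matrix it is equivalent to symmetry. A \emph{swarm} is a choice of $(N,W,b,c,x(0))$, and its center is $\overline x=\frac1N\sum_ix^i$.

A pair $e=\{i,j\}$ is a \emph{link} if $s_e=w_{ij}+w_{ji}>0$. Let $E$ be the set of links. Each link has two \emph{arcs}, $ij$ and $ji$; the arc $ij$ has tail $i$ and head $j$. With $\epsilon_i$ the standard basis of $\R^N$, put
\[
\alpha_{ij}=w_{ij}\epsilon_i-w_{ji}\epsilon_j,\qquad
\xi_{ij}=(\epsilon_i-\epsilon_j)^T,\qquad A_e=\alpha_{ij}\xi_{ij}.
\]
We write $\alpha_e,\xi_e$ when the orientation does not matter. Then $\xi_{ij}\alpha_{ij}=s_e$, and for distinct arcs $ij$ and $kl$,
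\begin{equation}
\xi_{kl}\alpha_{ij}=w_{ij}\ \text{ if }k=i,\qquad
\xi_{kl}\alpha_{ij}=w_{ji}\ \text{ if }l=j,\qquad
\xi_{kl}\alpha_{ij}\le0\ \text{ otherwise}.\tag{3}
\end{equation}
Since $\xi_e\mathbf 1=0$, the $A_e$ act on $V=\R^N/\R\mathbf 1$. Their sum is the Laplacian $L$ of $W$. By irreducibility, $\exp(-tL)\to0$ on $V$ as $t\to\infty$.

Let $x$ be the $N\times n$ matrix with rows $x^i$. Its \emph{shape} $z\in V^n$ is represented by the matrix with rows $x^i-x^N$, $i<N$. Set
\[
q_e=\|\xi_ez\|^2/c,\qquad u_e=b\exp(-q_e),\qquad A=\sum_{e}(u_e-1)A_e,\qquad \ell=\mathbf 1^T/N.
\]
Then $\dot x=Ax$, and with $v=\dot{\overline x}$,
\begin{equation}
\dot z=Az,\qquad \dot u_e=-u_e\dot q_e,\qquad v=\ell Az.\tag{4}
\end{equation}
Here $\ell A$ is a covector on $V$. Since $\ell\alpha_{ij}=(w_{ij}-w_{ji})/N$, it vanishes identically in $u$ exactly when $W$ is symmetric. In that case the center is at rest.

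By (4), the span $U\subset\R^n$ of the differences $x^i-x^j$ does not change with time. We call a swarm \emph{typical} if $\dim U=\min(n,N-1)$ and, in orthonormal coordinates on $U$, the entries of $z(t)$ and the functions $u_e(t)$ are algebraically independent over $\C$.

\section{Main Results}

\head{Theorem 1} Consider the model (1), (2) with $N\ge3$, any irreducible $W$ and any $b,c>0$.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $x(0)$ the swarm is typical.
\item[(ii)] Let the swarm be typical and $W\ne W^T$. Let $(N',W',b',c',x'(0))$ be any swarm in $\R^n$ such that $\overline x'(t)=\overline x(t)$ on some open interval. Then $N'\ge N$. If $N'=N$, or if the second swarm is typical, then after relabeling its agents
\[
N'=N,\quad W'=W,\quad b'=b,\quad c'=c,\quad x'(t)=x(t)\ \text{ for all }t.
\]
\end{enumerate}

A function of $x$, defined on some connected open set, is \emph{elementary} if it is built from the coordinates and complex constants by finitely many algebraic operations, exponentials and logarithms.

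\head{Theorem 2} Let $N\ge n+1$. The system (1), (2) has a nonconstant elementary first integral if and only if $W$ satisfies detailed balance.

\head{Theorem 3} Let $N\ge n+1$ and $W\ne W^T$. For a typical swarm, the components of $v,\dot v,\ddot v,\dots$ generate a field of transcendence degree $n(N-1)+|E|$ over $\C$. Hence no autonomous rational differential system with fewer state variables than (4) has $v$ as a rational output.

\subsection{The coupling matrix}

\head{Lemma 1}
(a) The $A_e$ generate the Lie algebra of all endomorphisms of $V$. If detailed balance fails, then on $\R^N$ they generate the Lie algebra of all $B$ with $B\mathbf 1=0$.

(b) The $A_e$ are linearly independent on $V$.

(c) For indeterminates $\theta_e$, the characteristic polynomial of $\sum_e\theta_eA_e$ on $V$ is irreducible over $\C(\theta)$. Thus every nonzero vector or covector over $\C(\theta)$ is cyclic.

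\begin{proof}
Write $e\to g$ if $\xi_g\alpha_e\ne0$, and say that $\{i,j\}$ \emph{moves} $i$ if $w_{ij}>0$. If $e$ moves $i$, then $e\to g$ for every link $g$ at $i$. If $w_{ki}>0$, one of these links moves $k$. Since $W$ is irreducible, the resulting directed graph on $E$ is strongly connected.

(a) The matrix $P=A_e/s_e$ is a projection of rank one, so $PBP\in\R P$ for every $B$. As $[P,B]=PB-BP$ and $[P,[P,B]]=PB+BP-2PBP$, the Lie algebra is closed under multiplication by each $A_e$. Products along directed paths show that it contains every $\alpha_g\xi_e$. The $\xi_e$ span $V^*$, and the $\alpha_g$ span $V$ because $L$ is invertible on $V$. If the $\alpha_g$ do not span $\R^N$, some row $\pi\ne0$ has $\pi_iw_{ij}=\pi_jw_{ji}$. Then $\pi L=0$, so $\pi$ or $-\pi$ is positive by the Perron--Frobenius theorem.

(b) Suppose $\sum\theta_eA_e=0$ on $V$ with real $\theta_e$, and put $\theta_{ij}=0$ off $E$. All rows of this $N\times N$ matrix equal one row $\eta$ with zero sum, and $\eta_j=-\theta_{ij}w_{ij}$ for $i\ne j$. So $\eta_i\eta_j\ge0$ for all $i,j$. Hence $\eta=0$ and $\theta=0$.

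(c) The polynomial is monic, homogeneous, and of degree one in each $\theta_e$. It is not divisible by the spectral variable, since $L$ is invertible. A factorization into two monic factors would therefore split $E$ into two nonempty classes, each factor involving one class only. By Newton's identities, no monomial of $\tr(\sum\theta_eA_e)^k$ would involve both classes.

Take a shortest cycle $e_1\to\dots\to e_k\to e_1$ meeting both classes, numbered so that $e_k$ and $e_1$ lie in different classes. By minimality there is no arrow $e_p\to e_r$ with $r>p+1$. So this is the only cycle that visits exactly these links, once each. The coefficient of $\theta_{e_1}\cdots\theta_{e_k}$ in the trace is then $k\prod_p\xi_{e_{p+1}}\alpha_{e_p}\ne0$, where $e_{k+1}=e_1$. This is a contradiction.
\end{proof}

The next lemma is a weighted and oriented relative of Whitney's theorem on line graphs \cite{Whitney}.

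\head{Lemma 2} Let $W,W'$ be irreducible, each with at least three agents. Let $\sigma$ be a bijection between their arcs that commutes with reversal and preserves all the numbers $G(kl,ij)=\xi_{kl}\alpha_{ij}$. Then, after relabeling, $W'=W$ and $\sigma$ either fixes every arc or reverses every arc.

\begin{proof}
Say that two distinct arcs \emph{touch} if they have the same tail or the same head. By (3), distinct arcs with $G>0$ touch. Let $O_i$ and $I_i$ be the sets of arcs with tail $i$ and with head $i$.

We claim that the arcs of $\sigma(O_i)$ touch pairwise. Choose $j$ with $w_{ij}>0$ and write $\sigma(ij)=i'j'$. Every other arc of $\sigma(O_i)$ has tail $i'$ or head $j'$. If the claim fails, both kinds occur, say $\sigma(ik)=i'k'$ and $\sigma(il)=l'j'$. Arcs of different kinds do not touch, so (3) gives $w_{ip}=0$ for all $p\ne j$. By irreducibility and $N\ge3$, there is $r\ne i$ with $w_{jr}>0$. Then $G(ij,rj)>0$, so $\sigma(rj)$ has head $j'$ or tail $i'$. Applying (3) to $W'$, we get $G(il,rj)=G(ij,rj)>0$ in the first case and $G(ik,rj)=G(ij,rj)>0$ in the second. But $rj$ touches neither $il$ nor $ik$. This proves the claim.

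By reversal and symmetry, $\sigma$ and $\sigma^{-1}$ preserve touching. Call an agent \emph{inner} if it has at least two links. The maximal sets of two or more pairwise touching arcs are the $O_i$ and $I_i$ with $i$ inner. Call an inner agent $i$ \emph{direct} if $\sigma(O_i)$ has a common tail, or equivalently if $\sigma(I_i)$ has a common head. If $i,j$ are linked inner agents, then $\sigma(O_i)$ and $\sigma(I_j)$ are the two maximal sets containing $\sigma(ij)$. So both agents are direct or neither is. The inner agents form a connected graph, so after reversing all arcs if necessary, all are direct.

Now two arcs have the same tail if and only if their images do. Thus $\sigma$ comes from a bijection of the agents. Finally, each link $e=\{i,j\}$ has an inner end $i$, and its weights are $w_{ij}=G(ik,ij)$, for any other arc $ik$, and $w_{ji}=G(ij,ij)-w_{ij}$.
\end{proof}

\subsection{Conserved quantities}

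In Sections 3.2 and 3.3 we assume $n\le N-1$ unless stated otherwise. Treat the entries of $z$ and the $u_e$ as independent variables. Let $K=\C(z,u)$, with algebraic closure $\Kb$. Let $K_z$ and $K_u$ be the algebraic closures of $\C(z)$ and $\C(u)$ in $\Kb$. Derivations and differentials are over $\C$, and derivations extend uniquely to algebraic extensions.

Let $X_e$ be the derivation with $X_ez=A_ez$ and $X_eu=0$. Put $X=\sum X_e$ and $\partial_e=u_e\,\partial/\partial u_e$. The time derivative in (4) is
\[
D=D^0+D^+,\qquad D^0=\sum_e(u_e-1)X_e,\qquad D^+=-\sum_e(D^0q_e)\,\partial_e .
\]
The derivation $D^0$ preserves the degree in $z$. The derivation $D^+$ raises it by two, and is a Lotka--Volterra field in $u$ with $z$ as a parameter.

For $m\in\C^E$ put $q_m=\sum m_eq_e$. The $q_e$ are linearly independent, as their terms $x^i\cdot x^j$ show. Also
\begin{equation}
X_eq_e=2s_eq_e,\qquad\text{and}\qquad Xq_m=0\ \text{ only if }\ q_m=0,\tag{5}
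\end{equation}
the second because $\exp(-tL)\to0$. We shall use three standard facts.
\begin{enumerate}
\item[(F1)] A nonzero polynomial in $(z,u)$ does not vanish identically after the substitution $u_e=b\exp(-q_e(z))$. Indeed, exponentials of distinct quadratic forms are linearly independent over the polynomials.
\item[(F2)] If $\mathcal K$ is a field with a derivation $D$, a $\mathcal K$-subspace of $\mathcal K^p$ that is stable under $D$ has a basis killed by $D$. The reduced row echelon basis is one.
\item[(F3)] Let $\C\subset\mathcal K_0\subset\mathcal K$ be fields, and let $\gamma_k\in\C$ be linearly independent over $\Q$. Let $P\in\mathcal K$ and $R_k\in\mathcal K\setminus\{0\}$. If $dP+\sum\gamma_k\,dR_k/R_k$ vanishes on all derivations of $\mathcal K$ that kill $\mathcal K_0$, then $P$ and the $R_k$ are algebraic over $\mathcal K_0$ \cite[Proposition 4]{Ros}.
\end{enumerate}
Any finite sum $\sum\gamma_k\,dR_k/R_k$ can be rewritten with $\Q$-independent coefficients, by choosing a basis of the additive group generated by the $\gamma_k$.

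A \emph{logarithmic expression} is a finite sum $H=P+\sum\gamma_k\log R_k$ with $\gamma_k\in\C$, $P,R_k\in\Kb$ and $R_k\neq0$. We use only its differential and its derivatives $YH=YP+\sum\gamma_kYR_k/R_k$. The expressions $\log u_e+q_e$ are killed by $D$. Write
\[
\omega_e=du_e/u_e+dq_e
\]
for their differentials.

\head{Lemma 3} Let $H$ be a logarithmic expression with $D^+H=-\sum_e(u_e-1)h_e$, where $h_e\in K_z$. Then there is $m\in\C^E$ such that $\partial_eH=m_e$ and $h_e=X_eq_m$ for every $e$.

\begin{proof}
Order $\Q^E$ lexicographically. The series $\sum_\nu\Phi_\nu u^\nu$ with coefficients in $K_z$ and well-ordered support form an algebraically closed field \cite{MacLane}. Embed $\Kb$ in it over $K_z(u)$. The $\partial_e$ then act term by term.

Write $R_k=r_ku^{\nu_k}S_k$, where $r_k\in K_z$ and $S_k-1$ has only positive exponents. Put
\[
m=\sum\gamma_k\nu_k,\qquad \Phi=P+\sum\gamma_k\log S_k,\qquad \tilde h_e=h_e-X_eq_m,
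\]
with $\log S_k$ given by its power series in $S_k-1$. Then $\partial_eH=m_e+\partial_e\Phi$ and
\begin{equation}
D^+\Phi=-\sum_e(u_e-1)\tilde h_e.\tag{6}
\end{equation}
If $1_g$ denotes a unit vector of $\Q^E$, the coefficient of $u^\nu$ in $D^+\Phi$ is
\begin{equation}
(Xq_\nu)\Phi_\nu-\sum_g(X_gq_{\nu-1_g})\Phi_{\nu-1_g}.\tag{7}
\end{equation}
Suppose $\Phi$ has an exponent outside $\mathbb Z_{\ge0}^E$, and let $\nu$ be the least. Each $\nu-1_g$ is smaller and also lies outside $\mathbb Z_{\ge0}^E$. So $(Xq_\nu)\Phi_\nu=0$, contrary to (5). Hence $\Phi$ is an ordinary power series. The constant term of (6) gives
\begin{equation}
\sum_e\tilde h_e=0,\qquad\text{that is,}\qquad Xq_m=\sum_eh_e.\tag{8}
\end{equation}
By (5), the form $q_m$ and the $\tilde h_e$ therefore do not depend on the order or the embedding.

Fix $e$ and use an order in which the coordinate $e$ is compared last. On series with nonnegative exponents in this order, deleting all terms that involve a variable other than $u_e$ is a ring homomorphism. It sends elements algebraic over $K_z(u)$ to elements algebraic over $K_z(u_e)$. To see this, divide a polynomial relation by the least monomial in the other variables that occurs in it, and then apply the homomorphism.

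The series $S_k$ and $P=\Phi-\sum\gamma_k\log S_k$ have nonnegative exponents. So the image $\varphi$ of $\Phi$ satisfies $d\varphi=d\hat P+\sum\gamma_k\,d\hat S_k/\hat S_k$, where $\hat P$ and $\hat S_k$ are algebraic functions of $u_e$ over $K_z$, and the differential is taken in $u_e$ alone. All residues of this differential are integer combinations of the $\gamma_k$, so they lie in $\C$. On the other hand, (5), (6) and (8) give
\[
d\varphi=\frac{\tilde h_e\,du_e}{2s_eq_eu_e-Xq_e}.
\]
At a place above the zero of the denominator, the residue is a positive integer times $\tilde h_e/(2s_eq_e)$. Thus $\tilde h_e\in\C q_e$ for every $e$. By (8) and the independence of the $q_e$, all $\tilde h_e$ vanish.

Now $D^+\Phi=0$. Applying (7) to the least nonzero exponent of $\Phi$ shows that there is no such exponent. Hence $\partial_eH=m_e$.
\end{proof}

\head{Lemma 4} If $H$ is a logarithmic expression and $DH=0$, then $dH=\sum m_e\omega_e$ for some $m\in\C^E$. If detailed balance fails, the same holds with $x$ in place of $z$.

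\begin{proof}
Let $\tau$ be one entry of $z$. Expand the elements of $\Kb$ as Puiseux series in $1/\tau$, with coefficients algebraic over $\C(z/\tau,u)$. Factor out the leading term of each $R_k$ and expand the remaining logarithm. This gives $H=\sum_dH_d$, where $d$ runs over a discrete set of rationals bounded above. For $d\ne0$, $H_d$ is algebraic and homogeneous of degree $d$ in $z$. The term $H_0$ is an algebraic function of degree zero plus a combination of logarithms of homogeneous ones. In all cases $X_eH_d$ and $\partial_eH_d$ are homogeneous of degree $d$. So $DH=0$ means that
\[
D^+H_{d-2}=-D^0H_d\qquad\text{for all }d.
\]

Suppose $dH\ne0$, and let $d$ be the largest degree for which $H_d$ has a nonzero differential. Then $D^+H_d=0$. Lemma 3 with $h=0$ gives a vector $m$ with $Xq_m=0$, so $m=0$ and all $\partial_eH_d$ vanish. Hence $h_e=X_eH_d$ lies in $K_z$. Lemma 3, now applied to $H_{d-2}$, gives a new $m$ with $X_e(H_d-q_m)=0$ for all $e$.

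By Lemma 1(a), $H_d-q_m$ is killed by every linear vector field $Bz$. Since $z$ has rank $n$, these fields span all directions in $z$. So $H_d$ and $q_m$ have the same differential, which forces $d=2$.

The expression $H-\sum m_e(\log u_e+q_e)$ is also killed by $D$, and its terms of degree at least two have zero differential. By what we have just shown, its differential is zero. With $x$ in place of $z$, Lemma 3 is unchanged and we use the second part of Lemma 1(a).
\end{proof}

In particular, \emph{the only constants of $D$ in $K$ are the complex numbers}. Indeed, $DP=0$ gives $\partial P/\partial u_e=m_e/u_e$. The derivative of a rational function has no residue, so $m=0$ and $dP=0$.

\begin{proof}[Proof of Theorem 2]
Under detailed balance, $\sum\pi_ix^i$ is conserved. Suppose detailed balance fails. By (F1), we may identify $\C(x,u)$ with the field of functions generated by $x$ and the $b\exp(-q_e(x))$. It is closed under the partial derivatives in $x$ and contains the right side of (1).

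The theorem of Prelle and Singer \cite{PS} says that if a vector field over such a field has a nonconstant first integral in an elementary extension, then it has a nonconstant one of the form $P+\sum\gamma_k\log R_k$, with $P,R_k$ algebraic over the field and $\gamma_k$ constant. By Lemma 4, the differential of the latter is a combination of the $\omega_e$. These vanish when $u_e=b\exp(-q_e(x))$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 1(i)]
Let $n\le N-1$. For each $p$, the monomials in $(z,u)$ of degree at most $p$ are linearly independent over the constants of $D$. So their Wronskian with respect to $D$ is a nonzero polynomial. By (F1) it gives a nonzero analytic function of $z$, whose real zeros form a null set. If $z(0)$ avoids these countably many sets, the monomials are linearly independent along the motion, and the swarm is typical.

For $n>N-1$, note that typicality depends only on the Gram matrix $z(0)z(0)^T$. On matrices of rank $N-1$, the map $z\mapsto zz^T$ is a submersion onto the positive definite matrices. So the claim follows from the case $n=N-1$.
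\end{proof}

\subsection{The derivatives of the center}

Assume $W\ne W^T$, so that $\ell A\ne0$. Define covectors $\phi_0=\ell A$ and $\phi_{j+1}=\phi_jA+D\phi_j$. Their entries are polynomials in $(z,u)$, and
\begin{equation}
D^jv=\phi_jz,\qquad \phi_j|_{z=0}=\ell A^{j+1}.\tag{9}
\end{equation}
Let $M$ be the square matrix with rows $\phi_0,\dots,\phi_{N-2}$. By Lemma 1(c), $M|_{z=0}$ is invertible over $\C(u)$.

If $\omega=dH$ and $DH=0$, then for every derivation $Y$,
\begin{equation}
D(\omega(Y))=\omega([D,Y]).\tag{10}
\end{equation}
If $Y$ kills a subfield that is stable under $D$, so does $[D,Y]$.

\head{Lemma 5} $K$ is algebraic over the field $F$ generated by the components of all the $D^jv$.

\begin{proof}
Otherwise some derivation $Y\ne0$ of $K$ kills $F$. Expand its coefficients at $z=0$ in homogeneous rational functions of $z$. This gives $Y=Y_d+Y_{d+1}+\cdots$, where $Y_j$ raises the degree by $j$ and $Y_d\ne0$. By (9),
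\begin{equation}
Y_d(\ell A^{j+1}z)=0\qquad\text{for all }j\ge0.\tag{11}
\end{equation}
If $Y_d$ killed all the $u_e$, then (11) and the invertibility of $M|_{z=0}$ would give $Y_d=0$. Since
\begin{equation}
\omega_e(Y)=Y_du_e/u_e+\text{terms of degree}>d,\tag{12}
\end{equation}
the vector $(\omega_e(Y))_e$ is nonzero.

As $Y$ ranges over the derivations that kill $F$, these vectors form a nonzero subspace of $K^E$. By (10) it is stable under $D$. By (F2) we may choose $Y$ with $(\omega_e(Y))_e=\beta\in\C^E\setminus\{0\}$. For this $Y$, (12) gives $d=0$ and $Y_0u_e=\beta_eu_e$.

Let $\zeta$ be the first column of $z$, and let $p_j=\ell A^{j+1}\zeta$. By Lemma 1(c), both $\ell A$ and the generic vector $\zeta$ are cyclic for $A$. So the Hankel matrix $(p_{i+j})_{0\le i,j\le N-2}$ is invertible. By the Cayley--Hamilton theorem, the coefficients of the characteristic polynomial of $A$ solve a linear system with this matrix, and are rational functions of the $p_j$. Thus (11) shows that $Y_0$ kills $\tr A=\sum s_e(u_e-1)$. This says $\sum s_e\beta_eu_e=0$, so $\beta=0$, a contradiction.
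\end{proof}

\begin{proof}[Proof of Theorem 3]
For a typical swarm, evaluation along the motion embeds $K$ in the field of meromorphic functions of $t$ and carries $D$ to $d/dt$. So the first claim is Lemma 5. The second follows because the derivatives of a rational output lie in the field generated by the state variables.
\end{proof}

\subsection{Proof of Theorem 1(ii)}

Primes refer to the second swarm. We have $v'=v\ne0$, so $W'$ is nonsymmetric. It is enough to prove that $N'\ge N$, and that the swarms coincide if $N'=N$. For if both are typical, the inequality holds in both directions.

We may also assume $n\le N-1$. Indeed, the components of $v$ in $U$ are nonzero linear forms in different columns of $z$. By typicality the values $v(t)$ span $U$, so $U\subset U'$. If $n>N-1$, this gives $N'-1\ge\dim U'\ge N-1$. If moreover $N'=N$, then $U'=U$, and we replace $\R^n$ by $U$.

\medskip\noindent\emph{Step 1: the number of agents.}
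Regard $K$ as a field of functions of $t$. Let $K'$ be the field generated by $z'(t)$ and $u'(t)$, which may satisfy algebraic relations. Let $\Kt=KK'$, with $D=d/dt$. Since $F\subset K'$, Lemma 5 shows that $\Kt$ is algebraic over $K'$.

Let $\Omega$ be the $\Kt$-space of differentials of $\Kt$. Let $\Omega_K$ be the subspace spanned by $dK$, and $\Omega'$ the subspace spanned by the forms $\omega'_g=du'_g/u'_g+dq'_g$, $g\in E'$. Then $\dim\Omega_K=n(N-1)+|E|$, and $\Omega/\Omega'$ is spanned by the $n(N'-1)$ entries of $dz'$. We claim that $\Omega_K\cap\Omega'$ lies in the span of the $\omega_e$.

A form lies in $\Omega_K$ exactly when it vanishes on all derivations that kill $K$. By (10), the space of $\beta\in\Kt^{E'}$ with $\sum\beta_g\omega'_g\in\Omega_K$ is therefore stable under $D$. By (F2) it has a basis in $\C^{E'}$. For $\beta$ in this basis, write
\[
\sum\beta_g\omega'_g=dP+\sum\gamma_k\,dR_k/R_k
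\]
with $\Q$-independent $\gamma_k$. By (F3), $P$ and the $R_k$ are algebraic over $K$. The form vanishes on $D$, so Lemma 4 proves the claim. Consequently
\begin{equation}
n(N-1)\le\dim\Omega_K/(\Omega_K\cap\Omega')\le\dim\Omega/\Omega'\le n(N'-1),\tag{13}
\end{equation}
and $N'\ge N$. From now on let $N'=N$.

\medskip\noindent\emph{Step 2: the second swarm is typical.}
By (13), the entries of $dz'$ are independent modulo $\Omega'$. Suppose a polynomial $P(z',u')$ vanishes along the motion. Modulo $\Omega'$ we have $du'_g=-u'_g\,dq'_g$. Taking differentials, we see that for each entry $y$ of $z'$ the polynomial
\[
\frac{\partial P}{\partial y}-\sum_g\frac{\partial q'_g}{\partial y}\,u'_g\frac{\partial P}{\partial u'_g}
\]
also vanishes along the motion. By iteration, the entire function $z'\mapsto P(z',b'\exp(-q'(z')))$ vanishes at $z'(0)$ with all its derivatives. By (F1), $P=0$.

Lemma 5 now applies to the second swarm and shows that $K'$ is algebraic over $K$. We regard $K'$ as a subfield of $\Kb$.

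\medskip\noindent\emph{Step 3: the shapes are linearly related.}
By Lemma 4, $\omega'_g=\sum_em_{ge}\omega_e$ with vectors $m_g\in\C^E$. These vectors are linearly independent, because the $\omega'_g$ are. By (F3) with $\mathcal K_0=\C$, the difference $q'_g-q_{m_g}$ is a complex number. Thus $du'_g/u'_g=\sum m_{ge}\,du_e/u_e$, and so
\begin{equation}
q'_g-q_{m_g}\in\C,\qquad u'_g\in K_u,\qquad \partial_eu'_g=m_{ge}u'_g.\tag{14}
\end{equation}

The derivation $D$ maps the ring $K_u[z]$ into the polynomials that vanish at $z=0$. So the matrix $M'$ of the second swarm has entries in $K_u[z]$, and its rows at $z=0$ are $\ell A'^{\,j+1}$. These rows are independent by Lemma 1(c) and Step 2. By (9), $M'z'=Mz$. Hence, as power series in $z$ over $K_u$,
\[
z'=Tz+\text{higher terms},\qquad T=(M'^{-1}M)|_{z=0},
\]
and $T$ is invertible. Substituting in $q'_g=\|\xi'_gz'\|^2/c'$ and comparing with (14) in degrees zero and two, we obtain
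\begin{equation}
q'_g=q_{m_g}=\|\xi'_gTz\|^2/c',\tag{15}
\end{equation}
where $\|\cdot\|^2$ means the sum of squares. Since $q_{m_g}$ has complex coefficients, the squares of the entries of $\xi'_gT$ lie in $\C$, and so do the entries. The $\xi'_g$ span $V^*$, so $T$ is a constant matrix.

The linear terms of $Dz'=A'z'$ and of $v'=v$ give
\begin{equation}
TA=A'T,\qquad \ell A'T=\ell A.\tag{16}
\end{equation}
So $\eta=z'-Tz$ satisfies $D\eta=A'\eta$ and $\ell A'\eta=0$. Differentiating repeatedly gives $M'\eta=0$. Hence $z'=Tz$.

\medskip\noindent\emph{Step 4: the links and the agents correspond.}
The first identity in (16) reads
\[
\sum_e(u_e-1)TA_e=\sum_g(u'_g-1)A'_gT.
\]
The functions $1$, $u_e$, $u'_g$ are joint eigenvectors of the operators $\partial_e$, with eigenvalues $0$, $1_e$, $m_g$. The $m_g$ are distinct and nonzero, and none of the matrices $TA_e$, $A'_gT$ is zero. So there are a bijection $\sigma:E\to E'$ and numbers $\lambda_e\in\C$ with
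\[
m_{\sigma e}=1_e,\qquad u'_{\sigma e}=\lambda_eu_e,\qquad TA_e=\lambda_eA'_{\sigma e}T.
\]
The terms with eigenvalue $0$ give $\sum(\lambda_e-1)A'_{\sigma e}=0$. By Lemma 1(b), every $\lambda_e$ is $1$. By (15), $q'_{\sigma e}=q_e$. Together with $u'_{\sigma e}=u_e$ this gives $b'=b$.

Put $\rho=\sqrt{c'/c}$. By (15), $\xi'_{\sigma e}T=\pm\rho\,\xi_e$. Lift $\sigma$ to the arcs so that $\xi'_{\sigma(ij)}T=\rho\,\xi_{ij}$. Then $TA_e=A'_{\sigma e}T$ gives $T\alpha_{ij}=\rho\,\alpha'_{\sigma(ij)}$ in $V$. So $\sigma$ commutes with reversal and preserves the numbers $\xi_{kl}\alpha_{ij}$.

By Lemma 2, after relabeling, $W'=W$, $A'=A$ and $T=\pm\rho\,\mathrm{Id}$. The second identity in (16) and $\ell A\ne0$ force $T=\mathrm{Id}$. Thus $c'=c$ and $z'=z$. The centers agree, so $x'=x$. \qed

\head{Remark 1} The proof used $W\ne W^T$ only through $\ell A\ne0$. If one agent $i$ is observed instead of the center, then $\ell=\epsilon_i^T$, and $\ell A\ne0$ for every irreducible $W$. Suppose the same path is followed by agent $i'$ of the second swarm. After the relabeling in Step 4, (16) shows that a link moves $i$ if and only if it moves $i'$. For $i'\ne i$ this contradicts irreducibility, since $N\ge3$. So Theorem 1(ii) also holds for the path of a single agent, and then includes symmetric $W$.

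\section{Extensions}

We now let the repulsion have an unknown profile,
\begin{equation}
f(y)=-y\Bigl(1-\sum_{r=1}^pb_r\exp(-\|y\|^2/c_r)\Bigr).\tag{17}
\end{equation}

\head{Assumption 1} $p\ge1$, the $b_r$ are real and nonzero, $0<c_1<\dots<c_p$, and the numbers $1/c_r$ are linearly independent over $\Q$.

\medskip
By the Stone--Weierstrass theorem and a small change of the $c_r$, such sums approximate uniformly every continuous function of $\|y\|$ that vanishes at infinity. Put
\[
q_{er}=\|\xi_ez\|^2/c_r,\qquad u_{er}=b_r\exp(-q_{er}),
\]
and define typicality using all the $u_{er}$.

\head{Theorem 4} Theorem 1 holds when both swarms have laws of the form (17) satisfying Assumption 1, with possibly different numbers of terms. The conclusion then includes $p'=p$, $b'_r=b_r$ and $c'_r=c_r$.

\begin{proof}
Index $u$, $q$, $\partial$, $\omega$ and $m$ by pairs $(e,r)$, and replace $u_e-1$ by $\sum_ru_{er}-1$. Lemmas 1 and 2 and formula (5) are unchanged. The $q_{er}$ need no longer be independent over $\C$, but $q_\nu\ne0$ for every nonzero rational $\nu$. This suffices for (F1) and for both uses of (7). We go through the other places where the law was used.

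In Lemma 3, (8) still determines $q_m$. Restriction to the variable $u_{er}$ gives $\tilde h_e\in\C\|\xi_ez\|^2$. These forms are independent as $e$ varies, so again $\tilde h_e=0$.

In Lemma 4, the first use of Lemma 3 now gives $\partial_{er}H_d=m_{er}$ with $q_m=0$, and $m$ may be nonzero. This can happen only for $d=0$. In that case subtract $\sum m_{er}\log u_{er}$, whose differential is $\sum m_{er}\omega_{er}$. The term of degree zero becomes independent of $u$, and the argument proceeds as before.

In Lemma 5, the last equation becomes $\sum s_e\beta_{er}u_{er}=0$, which still gives $\beta=0$. The proof of Theorem 1(i) and Steps 1--3 are unchanged, with $p|E|$ in place of $|E|$.

Step 4 now matches the pairs $(e,r)$ bijectively with the pairs $(g,r')$, in such a way that $q'_{gr'}=q_{er}$, $u'_{gr'}=\lambda u_{er}$ and $TA_e=\lambda A'_gT$. By Lemma 1(b), $g$ and $\lambda$ depend only on $e$, and $e\mapsto g$ is a bijection. Hence $p'=p$, and $\lambda=1$ as before. Moreover $\xi'_gT=\pm\rho_e\xi_e$, where $\rho_e^2=c'_{r'}/c_r$ for all matched $r,r'$. Both lists of constants are increasing, so $r'=r$, and $\rho_e^2=c'_1/c_1$ does not depend on $e$. The rest of Step 4 applies.
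\end{proof}

Returning to the law (2), we show that finitely many observations suffice. The dimension count follows Sontag \cite{Sontag}.

\head{Corollary 1} Fix a typical swarm (1), (2) with $N\ge3$ and $W\ne W^T$, and an open time interval $J$. Let $\mu=N(N-1)+nN+2$ be the number of its real parameters. For almost every $(t_0,\dots,t_\mu)\in J^{\mu+1}$, any swarm (1), (2) with at most $N$ agents and the same center at these times is a relabeling of it.

\begin{proof}
Fix $N'\le N$. If real weights of either sign are allowed, the parameters $\eta$ of the second swarm range over an open set of dimension at most $\mu$, and $\overline x'(t)-\overline x(t)$ is analytic in $(t,\eta)$. Suppose $\eta$ describes a swarm that is not a relabeling of the given one. By Theorem 1, some component $\Delta(\cdot,\eta)$ of this difference is not identically zero. Each of its zeros is then a simple zero of some time derivative of $\Delta$, of order zero or higher.

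By the implicit function theorem, all such simple zeros lie on countably many graphs $t=\tau_k(\eta)$ of local analytic functions. So the bad tuples lie in the images of countably many analytic maps $(\tau_{k_0},\dots,\tau_{k_\mu})$, each defined on an open set of dimension at most $\mu$. These images are null in $\R^{\mu+1}$.
\end{proof}

\section{Examples}

\head{Example 1} Take $N=10$, $b=20$ and $c=0.2$, as in the simulations of \cite{PKU}. Let $n=2$, and let $W$ be any nonsymmetric matrix with positive entries off the diagonal. For almost every initial state, the center at $113$ random times almost surely determines all $90$ weights and all ten trajectories, up to relabeling, among swarms of at most ten agents. An exact autonomous rational model for the velocity of the center needs $18+45=63$ state variables.

\head{Example 2} Some initial states must be excluded. If $b>1$, put the agents on the vertices of a regular simplex of side $\sqrt{c\ln b}$, allowing several agents at one vertex. All interactions vanish, so the center is at rest whatever $W$ is.

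\head{Example 3} Larger swarms that are not typical must be excluded. Replace each agent by two coincident copies, and give each copy of $i$ the weight $w_{ij}/2$ toward each copy of $j$. This swarm has $2N$ agents and the same center.

\head{Example 4} Three agents are needed. For $N=2$,
\[
\dot z=(w_{12}+w_{21})(u-1)z,\qquad v=\tfrac12(w_{12}-w_{21})(u-1)z.
\]
Doubling $z$, multiplying $c$ by four, and halving $w_{12}-w_{21}$ while keeping $w_{12}+w_{21}$ fixed leaves $v$ unchanged.

\head{Example 5} The repulsion is needed. If $b=0$, the center is at rest for every balanced $W$.

\section{Conclusions}

For swarms of at least three agents with linear attraction, Gaussian repulsion and irreducible coupling, there are two cases. Either the coupling is symmetric and the center does not move, or, for almost every initial state, the swarm is the unique smallest one that produces the motion of its center. With more than $n$ agents, an elementary conservation law exists exactly under detailed balance.

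These results concern exact data. We have not given a reconstruction algorithm or bounded the sensitivity to noise. We also do not know whether every larger swarm with the same center arises from coincident copies of the agents, as in Example 3.

\end{document}
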